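\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[margin=25mm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Vbb}{\mathbb{V}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Abf}{\mathbf{A}}
\newcommand{\Ibf}{\mathbf{I}}
\newcommand{\Mbf}{\mathbf{M}}
\newcommand{\Wbf}{\mathbf{W}}
\newcommand{\WQK}{\mathbf{W}_{\mathrm{QK}}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\gbf}{\mathbf{g}}
\newcommand{\sbf}{\mathbf{s}}
\newcommand{\ubf}{\mathbf{u}}
\newcommand{\vbf}{\mathbf{v}}
\newcommand{\wbf}{\mathbf{w}}
\newcommand{\xbf}{\mathbf{x}}
\newcommand{\zbf}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\frob}{\mathrm{F}}
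\newcommand{\eqd}{\overset{\mathrm d}{=}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\conc}{conc}
\DeclareMathOperator{\erf}{erf}
\newcommand{\takehome}[2]{\begin{center}\fbox{\parbox{0.93\textwidth}{\textbf{#1}#2}}\end{center}}
\allowdisplaybreaks

\title{Two QK-spectral Statistics Determine\\ Where and How Narrowly Self-attention Localizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A self-attention head may spread its weight over the context or select a small part of it.
For Gaussian random-walk tokens, Bao, Hataya, and Karakida argued that selection occurs when the eigenspectrum of a symmetric query-key matrix concentrates.
Their argument replaces softmax by a piecewise linear function and then treats a quadratic form as Gaussian.
We remove both approximations, admit asymmetric matrices and non-Gaussian increments, and obtain necessary and sufficient conditions.
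For the piecewise linear model, we prove the predicted localization profiles with the optimal rate, together with a converse.
For the exact softmax, we determine the number of attended tokens and their distance from the query up to constants, uniformly in the length, dimension, temperature, and matrix.
Both depend on the matrix only through a trace and a Frobenius norm.
Spectral concentration turns out to be necessary for focusing at a fixed site, but not for selecting few tokens.
The predicted middle-site focus never occurs for the exact softmax.
\end{abstract}

\section{Introduction}
Self-attention \citep{Vaswani} averages tokens with weights that depend on the input.
Two ways in which this can fail have received much study.
Repeated averaging can make all tokens alike, which is rank collapse \citep{Dong}.
Very peaked weights accompany unstable training, which is entropy collapse \citep{Zhai}.
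It is therefore useful to read the shape of the weights from the parameters.
We ask:
(Q1) \emph{Which} query-key matrices make attention focus, and at what position?
(Q2) \emph{How many} tokens does attention then select?

The closest earlier work is by \citet{Bao}.
They modeled tokens by a Gaussian random walk and introduced the signal propagation probability, the chance that a token lies in the unsaturated range of a linearized softmax.
Their main result \citep[Lemmas~1 and~2]{Bao} states that a Gaussian approximation of this probability tends to the indicator of a late, early, or middle window as the query-key eigenspectrum concentrates.
It gives no error bound for either approximation and no converse.
Later studies treat the exact softmax and identify critical temperatures \citep{GG,Chen,Bruno,HK}.
They use other token models, or take the scores as given, and do not settle the spectral question for the random walk.

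We answer both questions for random walks satisfying a fourth-moment condition.
Theorem~\ref{thm:spp} makes the localization result of \citet{Bao} rigorous, quantitative, and reversible (Section~\ref{sec:spp}).
Our main result, Theorem~\ref{thm:main}, gives matching upper and lower bounds for the exact softmax (Section~\ref{sec:exact}).
For example, with $T$ tokens, temperature $\lambda$, and whitened query-key matrix $\Wbf$, the attention entropy equals
\[
\log\bigg(1+\frac{T}{1+T|\tr\Wbf|/\lambda+T^2\|\Wbf\|_\frob^2/\lambda^2}\bigg)
\]
up to an error that is bounded in $L^1$ uniformly over all these parameters.
Section~\ref{sec:related} compares this with previous accounts of collapse.

\section{Setup}
\paragraph{Notation.}
Let $[T]=\{1,\dots,T\}$ with $T\ge4$, and let $x^+=\max\{x,0\}$.
Positive constants $c,C,c_0,c_1,\dots$ depend only on the constant $K$ in Assumption~\ref{ass:walk}, and $c,C$ may change between lines.
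Limits are taken along sequences with $T\to\infty$ and $K$ fixed.
The dimension, matrices, temperature, and increment law may all vary with $T$.

\paragraph{Attention.}
For tokens $\xbf_1,\dots,\xbf_T\in\Rbb^d$, a deterministic matrix $\WQK\in\Rbb^{d\times d}$, and $\lambda>0$, the scores and weights of the last query are
\[
\omega_i=\frac{\xbf_i^\top\WQK\xbf_T}{\lambda},\qquad
p_i=\frac{e^{\omega_i}}{\sum_{j\in[T]}e^{\omega_j}}.
\]

\paragraph{Piecewise linear model.}
The first-order expansion of $p_i$ at zero scores is
\[
Y_i=\frac{1+\omega_i-\bar\omega}{T},\qquad \bar\omega=\frac1T\sum_{j\in[T]}\omega_j .
\]
\citet{Bao} clip $Y_i$ to $[0,1]$ and study the \emph{signal propagation probability} $\rho_i=\Pbb\{Y_i\in[0,1]\}$.

\paragraph{Tokens.}
We use the following extension of their data model.
\begin{assumption}[Random walk]\label{ass:walk}
We have $\xbf_t=\Sig^{1/2}(\gbf_1+\dots+\gbf_t)$, where $\Sig$ is positive semidefinite and the $\gbf_t$ are i.i.d., centered, and have identity covariance.
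Moreover, $\Vbb[\gbf_1^\top\Abf\gbf_1]\le K\|\Abf\|_\frob^2$ for every $\Abf\in\Rbb^{d\times d}$.
\end{assumption}
Gaussian increments satisfy this with $K=2$.
Independent coordinates with fourth moments at most $m_4$ give $K=\max\{2,m_4-1\}$.
The assumption is in force throughout.

\paragraph{Spectral statistics.}
Suppose that $\Wbf=\Sig^{1/2}\WQK\Sig^{1/2}$ is nonzero, and set
\[
\xi=\frac{\tr\Wbf}{\|\Wbf\|_\frob},\qquad \eta=\frac{\|\Wbf\|_\frob}{\lambda}.
\]
For symmetric $\WQK$, these are the parameters of \citet{Bao}.
In that case $\xi^2=d\,m^2/(m^2+v)$, where $m$ and $v$ are the mean and variance of the eigenvalues of $\Wbf$.
We say that the spectrum \emph{concentrates} if $|\xi|\to\infty$.

\begin{remark}
An asymmetric matrix cannot be replaced by its symmetric part.
If $\Wbf=\Ibf+\sqrt d\,\Abf$ with $\Abf$ orthogonal and antisymmetric, then $0<\xi<1$, while the symmetric part has $\xi=\sqrt d$.
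\end{remark}

\section{Signal propagation without Gaussian approximation}\label{sec:spp}
We first study $\rho_i$ itself.
The mean of $Y_i$ and the window that it predicts are
\[
\mu_i=\frac1T+\xi\eta\Big(\frac iT-\frac{T+1}{2T}\Big),\qquad
I_\star=\{i\in[T]:\mu_i\in[0,1]\}.
\]
For $I\subseteq[T]$, let $\err(I)=T^{-1}\sum_{i}|\rho_i-\one_I(i)|$.

\begin{theorem}\label{thm:spp}
The following hold for all $T,d,\Wbf,\lambda$.
\begin{enumerate}
\item (Sufficiency) We have $|\rho_i-\one_{I_\star}(i)|\le C\eta^2/\min\{\mu_i^2,(1-\mu_i)^2\}$ for every $i$, and
\[
\err(I_\star)\le\frac{C}{1+|\xi|}+\frac CT.
\]
\item (Necessity) Every interval $I\subseteq[T]$ satisfies
\[
\err(I)\ge c\min\Big\{\frac1{1+|\xi|},\frac{|I|}T,1-\frac{|I|}T\Big\}-\frac CT.
\]
\item (Vanishing signal) We have $\max_i\rho_i\le C(\eta^{-1/4}+T^{-1/4})$, whatever the value of $\xi$.
\end{enumerate}
\end{theorem}

The theorems and corollaries are proved in Appendix~\ref{app:proofs}.
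When $|I_\star|/T$ stays away from $0$ and $1$, the first two bounds match up to $O(1/T)$.
Thus the rate $1/(1+|\xi|)$ is optimal for each such matrix.

\begin{corollary}\label{cor:spp}
Regard $\rho(\theta)=\rho_{\lceil\theta T\rceil}$ as an element of $L^1(0,1)$.
\begin{enumerate}
\item (Late site) $\rho\to\one_{[1/2,1]}$ if and only if $\xi\to\infty$, $T\xi\eta\to\infty$, and $\limsup\xi\eta\le2$.
\item (Middle site) For $2<r<\infty$, $\rho\to\one_{[1/2,1/2+1/r]}$ if and only if $\xi\to\infty$ and $\xi\eta\to r$.
\end{enumerate}
The reflected windows are characterized by replacing $\xi$ with $-\xi$.
\end{corollary}

\begin{remark}\label{rem:correction}
Two statements in the arXiv version of \citep{Bao} need correction.
For Gaussian increments and symmetric $\Wbf$, the limit of $\Vbb[Y_i]/\eta^2$ as $i/T\to\theta$ is $2\theta^2-2\theta+7/12$; their Lemma~1 omits $-2\theta$.
Also, $\xi\to0$ with $\eta$ fixed does not make $\rho$ constant, contrary to item~3 of their Lemma~2.
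Appendix~\ref{app:derivations} verifies both points.
\end{remark}

\paragraph{Summary.}
The predicted windows are correct for the piecewise linear model, and they cannot arise without spectral concentration.
Next we ask which of them survive when softmax is restored.

\section{Where does the exact softmax localize?}\label{sec:exact}
We measure the spread of attention by the R\'enyi entropies
\[
H_{1/2}=2\log\sum_i\sqrt{p_i},\qquad H_1=-\sum_ip_i\log p_i,\qquad H_\infty=-\log\max_ip_i,
\]
which satisfy $H_{1/2}\ge H_1\ge H_\infty$.
We measure its position by the mean distance $D=\sum_i(T-i)p_i$ from the query.
The corresponding spectral quantities are
\[
L=\frac{T}{1+T|\xi|\eta+T^2\eta^2},\qquad
R=\begin{cases}\min\Big\{T,\ \dfrac1{\xi\eta}+\dfrac T{\xi^2}\Big\}&\text{if }\xi>0,\\ T&\text{if }\xi\le0.\end{cases}
\]

\begin{theorem}\label{thm:main}
The following hold for all $T,d,\Wbf,\lambda$.
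\begin{enumerate}
\item (Width) $\E|H_\alpha-\log(1+L)|\le C$ for $\alpha\in\{1/2,1,\infty\}$.
\item (Site) $cR-1\le\E D\le CR$. The same holds for $\sum_i(i-1)p_i$ with $\xi$ replaced by $-\xi$.
\item (Interior) $\E p_i\le1/\min\{i,T+1-i\}$ for every $i\in[T]$.
\end{enumerate}
\end{theorem}

The first item counts attended tokens.
If $P_m$ is the sum of the $m$ largest weights, then
\begin{equation}\label{eq:top}
1-\big(e^{H_{1/2}}/m\big)^{1/2}\le P_m\le me^{-H_\infty},
\end{equation}
because each remaining weight satisfies $p_i\le\sqrt{p_i/m}$.
Hence $P_m\to1$ in probability if $m/(1+L)\to\infty$, and $P_m\to0$ in probability if $m/(1+L)\to0$.
The second item gives an obstruction for low-rank heads.
Since $\xi^2\le\rank\WQK$, we have $\E D\ge cT/\rank\WQK-1$ at every temperature.

\paragraph{Why two statistics suffice.}
The scores all share the query $\xbf_T$, so their increments are dependent.
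They are nevertheless exchangeable.
Lemma~\ref{lem:free} uses this to express $\E\log\sum_ie^{\omega_i}$ through the one-dimensional laws of the scores, with an error of at most Euler's constant.
A score difference at lag $k$ has mean $k\xi\eta$ and fluctuations of order $\eta\sqrt{kT}$, so its size is
\[
\Lambda_k=k|\xi|\eta+\eta\sqrt{kT}.
\]
Up to constants and truncation at $T$, the width $L$ is the lag at which this size reaches one.
The distance $R$ is the lag at which the mean exceeds both one and the fluctuations.

\paragraph{Limiting regimes.}
We say that attention \emph{focuses at} $\theta\in[0,1]$ if $\E\sum_i|i/T-\theta|p_i\to0$.
It is \emph{localized} if $P_m\to1$ in probability for some deterministic $m=o(T)$, and \emph{uniform} if $\E\sum_i|p_i-1/T|\to0$.
Note also that $\rho_i$ is proportional to the expected derivative of the clipped $Y_i$ with respect to $\omega_i$.
The exact counterpart of the total signal is therefore
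\[
\mathcal J=\E\sum_i\frac{\partial p_i}{\partial\omega_i}=\E\sum_ip_i(1-p_i).
\]

\begin{corollary}\label{cor:main}
The exact softmax has the following regimes.
\begin{enumerate}
\item (Late and early site) Attention focuses at $1$ if and only if $\xi\to\infty$ and $T\xi\eta\to\infty$. It focuses at $0$ if and only if both tend to $-\infty$.
\item (Middle site) Attention never focuses at any $\theta\in(0,1)$.
\item (Localization) Attention is localized if and only if $\Lambda_T=T\eta(1+|\xi|)\to\infty$.
\item (Uniformity) Attention is uniform if and only if $\Lambda_T\to0$.
\item (Vanishing signal) For Gaussian increments, $\mathcal J\to0$ if and only if $\Lambda_1=\eta(|\xi|+\sqrt T)\to\infty$.
\end{enumerate}
\end{corollary}

In the regime $\xi\to\infty$, $\xi\eta\to r>2$, the piecewise linear model selects a middle window, while the exact softmax focuses at $1$.
The middle window is thus an effect of the linearization.
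If instead $\xi$ is bounded and $T\eta\to\infty$, attention is localized but focuses at no fixed site.
This includes traceless matrices with fixed $\eta$, which \citet{Bao} classified as uniform.

\paragraph{Summary.}
We can now answer (Q1).
\takehome{A1: Which matrices make attention focus?}{
\begin{itemize}
\item Focus at a fixed site requires spectral concentration and $T|\tr\Wbf|/\lambda\to\infty$.
\item When the trace has a fixed sign, these conditions suffice. A positive trace selects the late end and a negative trace the early end.
\end{itemize}}

\section{How far apart are the collapse regimes?}\label{sec:related}
\paragraph{Connection to entropy collapse.}
\citet{Zhai} proved a worst-case lower bound on attention entropy in terms of spectral norms.
From it, \citet{Bao} argued that reducing the eigenspectrum variance at fixed trace should raise the entropy.
Theorem~\ref{thm:main} makes this precise.
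At fixed trace and temperature, $L$ decreases with $\|\Wbf\|_\frob$.
Among matrices with a given nonzero trace, the scalar matrix therefore maximizes $\E H_1$ up to an additive constant.
The benefit is limited, however, since $L\le\lambda/|\tr\Wbf|$.
Whenever $\xi\eta\to r\ne0$, the expected entropy stays bounded as $T\to\infty$, however concentrated the spectrum is.

\paragraph{Connection to temperature scaling.}
The transition from averaging to selection has been placed at inverse temperature of order $\sqrt{\log T}$ through a random energy model \citep{GG}, $\log T$ for simplex-like tokens \citep{Chen}, and $T^{2/(d-1)}$ for independent spherical keys \citep{Bruno}.
The last work also computes the number of active keys, in fixed dimension and for a fixed query.
\citet{HK} give a general criterion in terms of the gaps of a given score vector.
In our setting the keys are strongly dependent, the query depends on all of them, and the estimates are explicit in the matrix and uniform in the dimension.
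The two thresholds in Corollary~\ref{cor:main} are always far apart, since $\Lambda_T/\Lambda_1\ge\sqrt T$.
For example, with fixed $\Wbf$ and $\lambda=T^b$, $1/2<b<1$, we get $H_1/\log T\to2b-1$ in $L^1$.

\paragraph{Connection to random potentials.}
The weights $p_i$ form a Gibbs measure in a one-dimensional random potential.
For a Brownian potential with drift, \citet{CMY} computed the mean free energy and differentiated it in the length and in the drift.
Cyclic exchangeability was applied to exponential functionals by \citet{CHY}.
Lemma~\ref{lem:free} is a discrete form of these ideas, and its zero-temperature limit is the formula of \citet{Kac}.
What we add is its use, together with dimension-free small-ball estimates, to obtain two-sided bounds for attention.

\takehome{A2: How many tokens are selected?}{
\begin{itemize}
\item Attention is carried by a number of tokens of order $1+L$.
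\item It is localized and has diverging entropy exactly when $\Lambda_T\to\infty$ and $\Lambda_1\to0$.
\end{itemize}}

\section{Conclusion and limitation}
For random-walk tokens, the trace and Frobenius norm of the whitened query-key matrix determine the width and site of attention up to constants.
This replaces an approximate sufficient condition with a characterization for the exact softmax.

Three limitations remain.
First, we treat one head with fixed parameters, so we make no claim about training or about rank collapse in depth.
Second, the proofs need exchangeable score increments, a property that layer normalization and rotary embeddings generally destroy.
Third, the constants are not optimized, and the last item of Corollary~\ref{cor:main} is proved only for Gaussian increments.

\appendix
\section{Helper lemmas}
Put $\Mbf=\Wbf/\|\Wbf\|_\frob$, $\sbf_k=\gbf_1+\dots+\gbf_k$, and $\omega_0=0$.
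The score increments
\[
y_t=\omega_t-\omega_{t-1}=\eta\,\gbf_t^\top\Mbf\sbf_T,\qquad t\in[T],
\]
are exchangeable, because permuting the $\gbf_t$ does not change $\sbf_T$.
In particular, $\omega_{i+k}-\omega_i\eqd\omega_k$.
Reversing $y_2,\dots,y_T$ gives
\begin{equation}\label{eq:reverse}
(\omega_{T+1-i}-\omega_T)_{i\in[T]}\eqd(\omega_1-\omega_i)_{i\in[T]}.
\end{equation}
Thus replacing $\Wbf$ by $-\Wbf$ reverses both $(p_i)$ and $(Y_i)$ in law.

We write $\omega_k=\eta(Q_k+B_k)$ with $Q_k=\sbf_k^\top\Mbf\sbf_k$ and $B_k=\sbf_k^\top\Mbf(\sbf_T-\sbf_k)$.
We also write $Y_i=1/T+\eta X_i$, where
\begin{equation}\label{eq:X}
X_i=\frac{\omega_i-\bar\omega}{T\eta}=\frac1T\sum_{t,t'\in[T]}a_t\,\gbf_t^\top\Mbf\gbf_{t'},\qquad
a_t=\one_{\{t\le i\}}-1+\frac{t-1}T.
\end{equation}
The $a_t$ are a permutation of $T$ consecutive multiples of $1/T$.

\begin{lemma}[Moments]\label{lem:moments}
For $k\in[T]$,
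\[
\E Q_k=k\xi,\quad \Vbb[Q_k]\le Ck^2,\quad \E B_k=0,\quad \E B_k^2=k(T-k),\quad \E B_k^4\le Ck^2(T-k)^2.
\]
Consequently $\E\omega_k=k\xi\eta$, $\Vbb[\omega_k]\le CkT\eta^2$, and $\E\omega_k^2\le C\Lambda_k^2$.
There is also $c_0>0$ such that $\Pbb\{B_k\le-c_0\sqrt{kT}\}\ge c_0$ for all $1\le k\le T/2$.
\end{lemma}
\begin{proof}
The diagonal part $\sum_{t\le k}\gbf_t^\top\Mbf\gbf_t$ of $Q_k$ has mean $k\xi$ and variance at most $Kk$.
The remaining terms $\gbf_t^\top(\Mbf+\Mbf^\top)\gbf_{t'}$, $t<t'$, are centered and mutually uncorrelated, and each has variance at most $4$.
This proves the claims on $Q_k$.

For a unit vector $\vbf$, Assumption~\ref{ass:walk} with $\Abf=\vbf\vbf^\top$ gives $\E\langle\gbf_1,\vbf\rangle^4\le K+1$.
Hence $\E\langle\sbf_k,\vbf\rangle^4\le(K+3)k^2$.
By the singular value decomposition, $\|\Mbf^\top\sbf_k\|^2$ is a convex combination of terms $\langle\sbf_k,\vbf\rangle^2$.
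It therefore has mean $k$ and second moment at most $Ck^2$.
Conditioning on $\sbf_k$ now gives the moments of $B_k$, and those of $\omega_k$ follow.

For $k\le T/2$, H\"older's inequality gives
\[
\E(-B_k)^+=\tfrac12\E|B_k|\ge\tfrac12(\E B_k^2)^{3/2}(\E B_k^4)^{-1/2}\ge c\sqrt{kT}.
\]
The Paley--Zygmund inequality for $(-B_k)^+$ proves the last claim.
\end{proof}

Let $\conc(X,u)=\sup_x\Pbb\{|X-x|\le u\}$.
Set $\varepsilon=0$ for Gaussian increments and $\varepsilon=1$ otherwise.
For $k<T$, set $\kappa_k=(T/(T-k))^{1/4}$.

\begin{lemma}[Small balls]\label{lem:small}
For $u>0$, $1\le k<T$, and $i\in[T]$,
\begin{align}
\Pbb\{|\omega_k|\le u\}&\le C\kappa_k(u/\Lambda_k)^{2/5}+C\varepsilon\min\{k,T-k\}^{-1/2},\label{eq:small}\\
\E e^{-|\omega_k|/4}&\le C\kappa_k\Lambda_k^{-2/5}+C\varepsilon\min\{k,T-k\}^{-1/2},\label{eq:laplace}\\
\conc(X_i,u)&\le C(u^{1/4}+T^{-1/4}).\label{eq:concX}
\end{align}
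\end{lemma}
\begin{proof}
\emph{Linear forms.}
We use the Berry--Esseen theorem \citep[Section~XVI.5]{Feller}.
For independent centered $\zeta_t$ of total variance $v>0$, the distribution functions of $\sum_t\zeta_t$ and $\mathcal N(0,v)$ differ by at most an absolute constant times $v^{-3/2}\sum_t\E|\zeta_t|^3$.
Since $\E|\langle\gbf_t,\wbf\rangle|^3\le C\|\wbf\|^3$, deterministic vectors $\wbf_t$ that are not all zero satisfy
\begin{equation}\label{eq:BE}
\conc\Big(\sum_t\langle\gbf_t,\wbf_t\rangle,u\Big)\le C\,\frac{u+\varepsilon\max_t\|\wbf_t\|}{(\sum_t\|\wbf_t\|^2)^{1/2}}.
\end{equation}
Let $\ubf$ be a sum of $n$ independent increments with fixed signs, and let $\Abf\in\{\Mbf,\Mbf^\top\}$.
Write $\|\Abf\ubf\|^2=\sum_j\sigma_j^2\langle\ubf,\vbf_j\rangle^2$ with unit vectors $\vbf_j$ and $\sum_j\sigma_j^2=1$.
If this is at most $\delta^2n$, the indices with $\langle\ubf,\vbf_j\rangle^2\le2\delta^2n$ have total $\sigma_j^2$-weight at least $1/2$.
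Markov's inequality and \eqref{eq:BE} give
\begin{equation}\label{eq:norm}
\Pbb\{\|\Abf\ubf\|\le\delta\sqrt n\}\le C(\delta+\varepsilon n^{-1/2})\qquad(\delta>0).
\end{equation}

\emph{Proof of \eqref{eq:small} and \eqref{eq:laplace}.}
Put $m=k|\xi|\eta$ and $\sigma=\eta\sqrt{kT}$, so that $\Lambda_k=m+\sigma$.
Given $\sbf_k$, the score $\omega_k$ is affine in $\gbf_{k+1},\dots,\gbf_T$.
By \eqref{eq:BE} and \eqref{eq:norm},
\[
\Pbb\{|\omega_k|\le u\}\le C\delta+\frac{Cu}{\delta\eta\sqrt{k(T-k)}}+C\varepsilon\min\{k,T-k\}^{-1/2}.
\]
Optimizing $\delta$ bounds the first two terms by $C\kappa_k(u/\sigma)^{1/2}$.
We may assume $u\le\Lambda_k/4$, since \eqref{eq:small} is otherwise trivial.
If $m\le\sigma$, then \eqref{eq:small} follows at once.
If $m>\sigma$, then $u\le m/2$, and Chebyshev's inequality also bounds the probability by $C(\sigma/m)^2$.
Combine the two bounds using
\[
\min\{\kappa_k(u/\sigma)^{1/2},(\sigma/m)^2\}\le\kappa_k(u/\sigma)^{2/5}(\sigma/m)^{2/5}=\kappa_k(u/m)^{2/5}.
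\]
This proves \eqref{eq:small}.
Integrating it against $\frac14e^{-u/4}\,du$ gives \eqref{eq:laplace}.

\emph{Proof of \eqref{eq:concX}.}
We decouple as in \citet{CTV}.
Let $n=\lfloor T/2\rfloor$, and obtain $X_i'$ from $X_i$ by replacing $\gbf_t$, $t>n$, with independent copies $\gbf_t'$.
Conditioning on $\gbf_1,\dots,\gbf_n$ and applying Jensen's inequality shows that
\[
\conc(X_i,u)^2\le\Pbb\{|X_i-X_i'|\le2u\}.
\]
Now condition on $(\gbf_t,\gbf_t')_{t>n}$.
By \eqref{eq:X}, $T(X_i-X_i')$ is a constant plus $\sum_{t\le n}\langle\gbf_t,\wbf_t\rangle$, where
\[
\wbf_t=a_t\Mbf\ubf+\Mbf^\top\vbf,\qquad \ubf=\sum_{s>n}(\gbf_s-\gbf_s'),\qquad \vbf=\sum_{s>n}a_s(\gbf_s-\gbf_s').
\]
The numbers $a_1,\dots,a_n$ are distinct multiples of $1/T$ in an interval of length one.
Their empirical variance is thus at least $(n^2-1)/(12T^2)\ge c$.
With $\bar\wbf$ the average of the $\wbf_t$, we get
\[
\sum_{t\le n}\|\wbf_t\|^2\ge cT(\|\Mbf\ubf\|^2+\|\bar\wbf\|^2),\qquad
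\max_{t\le n}\|\wbf_t\|\le\|\Mbf\ubf\|+\|\bar\wbf\|.
\]
When $\|\Mbf\ubf\|>\delta\sqrt T$, \eqref{eq:BE} bounds the conditional probability by $C(u/\delta+T^{-1/2})$.
By \eqref{eq:norm}, the complementary event has probability at most $C(\delta+T^{-1/2})$.
Take $\delta=\sqrt u$.
\end{proof}

Let $\gamma$ be Euler's constant, and let
\[
\psi(x)=\frac{x}{1-e^{-x}}=\frac x2+\frac x2\coth\frac x2,\qquad\psi(0)=1.
\]
This function is smooth and convex, with $0<\psi'<1$.
Direct calculation gives
\begin{equation}\label{eq:psi}
\psi(x)-x^+=\psi(-|x|),\qquad 2\psi(x/2)-\psi(x)=\frac{x/2}{\sinh(x/2)}.
\end{equation}
Both expressions in \eqref{eq:psi}, as well as $\psi'(-|x|)$, lie between $0$ and $\min\{1,Ce^{-|x|/4}\}$.

\begin{lemma}[Free energy]\label{lem:free}
Let $0=S_0,S_1,\dots,S_n$ have integrable exchangeable increments, and put $\Psi=\sum_{k=1}^nk^{-1}\E\psi(S_k)$.
Let $E_0,\dots,E_n$ be independent standard exponential variables, independent of $(S_j)$.
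Then
\begin{gather}
\E\log\sum_{j=0}^nE_je^{S_j}=\Psi-\gamma,\label{eq:identity}\\
\Psi-\gamma\le\E\log\sum_{j=0}^ne^{S_j}\le\Psi,\label{eq:free}\\
\E\max_{0\le j\le n}S_j=\sum_{k=1}^n\frac{\E S_k^+}{k}.\label{eq:kac}
\end{gather}
\end{lemma}
\begin{proof}
Put $Z_k=\sum_{j=0}^kE_je^{S_j}$.
Fix $k\ge1$ and deterministic increments $z=(z_1,\dots,z_k)$ with sum $a$.
Writing $\E_E$ for expectation over the exponentials, set
\[
F(z)=\E_E\log Z_{k-1},\qquad \Delta(z)=\E_E\log Z_k-F(z).
\]
Let $\pi z=(z_2,\dots,z_k,z_1)$, so that $\E_E\log\sum_{j=1}^kE_je^{S_j}=z_1+F(\pi z)$.
A standard exponential $E$ and a smooth increasing $f$ satisfy $\E f(E)-f(0)=\E f'(E)$.
Applying this to $\log Z_k$, first in $E_k$ and then in $E_0$, gives
\[
\Delta(z)=e^a\,\E_EZ_k^{-1},\qquad \E_E\log Z_k-z_1-F(\pi z)=\E_EZ_k^{-1}.
\]
Subtracting, we obtain $(1-e^{-a})\Delta(z)=z_1+F(\pi z)-F(z)$.
The $F$ terms cancel when we sum over the $k$ cyclic shifts of $z$.
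Hence the cyclic average of $\Delta$ is $\psi(a)/k$ if $a\ne0$.
The same holds at $a=0$, because $\Delta$ is Lipschitz in $z$.
Exchangeability now gives $\E\log Z_k-\E\log Z_{k-1}=\E\psi(S_k)/k$.
Summing and using $\E\log E_0=-\gamma$ proves \eqref{eq:identity}.

For any probability vector $(q_j)$, concavity gives
\[
-\gamma=\sum_jq_j\E\log E_j\le\E\log\sum_jq_jE_j\le0.
\]
Taking $q_j\propto e^{S_j}$, conditionally on $(S_j)$, proves \eqref{eq:free}.
For \eqref{eq:kac}, apply \eqref{eq:free} to $\beta S_j$, divide by $\beta$, and let $\beta\to\infty$.
\end{proof}

\section{Omitted derivations}\label{app:derivations}
We verify Remark~\ref{rem:correction}.
The coefficients $a_t$ in \eqref{eq:X} have empirical mean $b_i=i/T-(T+1)/(2T)$ and empirical variance $s^2=(1-T^{-2})/12$.
For Gaussian increments, it follows that
\[
X_i\eqd b_i\,\zbf^\top\Mbf\zbf+s\,(\zbf')^\top\Mbf\zbf
\]
with independent standard Gaussian vectors $\zbf,\zbf'$.
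Hence $\Vbb[Y_i]=\eta^2\{b_i^2(1+\tr\Mbf^2)+s^2\}$.
For symmetric $\Mbf$, the factor in braces tends to $v(\theta)=2\theta^2-2\theta+7/12$.

Next let $\Mbf$ be diagonal with equally many entries $d^{-1/2}$ and $-d^{-1/2}$, so that $\xi=0$.
As $d,T\to\infty$ with $\eta$ fixed, the central limit theorem gives
$\rho(\theta)\to\frac12\erf\big(1/(\eta\sqrt{2v(\theta)})\big)$, which is not constant.

\section{Proofs}\label{app:proofs}
\subsection{Piecewise linear model}
\begin{proof}[Proof of Theorem~\ref{thm:spp}]
\emph{Item 1.}
By Lemma~\ref{lem:moments}, $\E Y_i=\mu_i$.
The variable $X_i$ is an average of the variables $(\omega_i-\omega_j)/(T\eta)$, each of variance at most $C$.
Thus $\Vbb[Y_i]\le C\eta^2$, and Chebyshev's inequality gives the pointwise bound.
It follows that
\[
T\err(I_\star)\le\sum_{b\in\{0,1\}}\sum_{i\in[T]}\min\Big\{1,\frac{C\eta^2}{(\mu_i-b)^2}\Big\}.
\]
If $\xi\ne0$, the $\mu_i/\eta$ form an arithmetic progression with spacing $|\xi|/T$.
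Comparison with an integral bounds the right side by $C+CT/|\xi|$.
Together with $\err(I_\star)\le1$, this proves the claim.

\emph{Item 2.}
We have $\rho_i=\Pbb\{X_i\in A\}$ for an interval $A$ of length $1/\eta$ that does not depend on $i$.
If exactly one of $X_i,X_{i+n}$ lies in $A$, then either they differ by more than $u$, or $X_i$ is within $u$ of an endpoint of $A$.
Lemma~\ref{lem:moments} and \eqref{eq:concX} give
\[
|\rho_i-\rho_{i+n}|\le\frac C{u^2}\Big(\frac{n|\xi|}T+\sqrt{\frac nT}\Big)^2+C(u^{1/4}+T^{-1/4}).
\]
Choose first $u$ small, and then $c_1$ small and $T_0$ large.
The right side is then at most $1/2$ whenever $T\ge T_0$ and $n\le c_1T/(1+|\xi|)$.
Set
\[
n=\Big\lfloor\min\Big\{\frac{c_1T}{1+|\xi|},\ |I|,\ \frac{T-|I|}2\Big\}\Big\rfloor .
\]
One boundary of $I$ has at least $n$ consecutive indices of $I$ on one side and $n$ indices of $[T]\setminus I$ on the other.
These form $n$ disjoint pairs at distance $n$, and each pair contributes at least $1/2$ to $T\err(I)$.
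So $\err(I)\ge n/(2T)$, as required.
For $T<T_0$, enlarge $C$.

\emph{Item 3.}
Apply \eqref{eq:concX} with $u=1/(2\eta)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:spp}]
Discretizing an interval changes $L^1$ distances by $O(1/T)$.
Item~2 of Theorem~\ref{thm:spp} therefore shows that either convergence forces $|\xi|\to\infty$.
Under this condition, item~1 shows that $\rho$ is within $o(1)$ of the indicator of the interval with endpoints
\[
\frac12-\frac1{T\xi\eta}\qquad\text{and}\qquad\frac12+\frac{1-1/T}{\xi\eta},
\]
intersected with $[0,1]$.
If $\xi<0$, its part to the left of $1/2$ is at least as long as its part to the right, which excludes both limits.
If $\xi>0$, these parts have lengths $\min\{1/2,1/(T\xi\eta)\}$ and $\min\{1/2,(1-1/T)/(\xi\eta)\}$.
Both equivalences follow, and \eqref{eq:reverse} gives the reflected statements.
\end{proof}

\subsection{Exact softmax}
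\begin{proof}[Proof of Theorem~\ref{thm:main}, item 1]
Define $\Lambda_k$ by the same formula for real $k\ge0$.
Since $L|\xi|\eta+LT\eta^2=1-L/T$, we have
\begin{equation}\label{eq:LambdaL}
1-L/T\le\Lambda_L\le2.
\end{equation}

\emph{Upper bound.}
With $S_j=\omega_{j+1}-\omega_1$ for $0\le j<T$, we have
$H_{1/2}=2\log\sum_je^{S_j/2}-\log\sum_je^{S_j}$.
By \eqref{eq:free} and \eqref{eq:psi},
\[
\E H_{1/2}\le\gamma+\sum_{k=1}^{T-1}\frac1k\,\E\frac{\omega_k/2}{\sinh(\omega_k/2)}.
\]
The terms with $k\le L$ contribute at most $1+\log(1+L)$, and those with $k>T/2$ at most $1$.
If $L<k\le T/2$, then \eqref{eq:LambdaL} gives $\Lambda_k\ge\Lambda_L\sqrt{k/L}\ge\frac12\sqrt{k/L}$.
By \eqref{eq:laplace}, these terms contribute at most
\[
C\sum_{k>L}\frac1k\big\{(L/k)^{1/5}+k^{-1/2}\big\}\le C.
\]
Therefore
\begin{equation}\label{eq:upper}
\E H_{1/2}\le\log(1+L)+C.
\end{equation}

\emph{Lower tail.}
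Let $\ell=\lceil L\rceil\le T$.
We show that every residue class modulo $\ell$ contains a nearly maximal score.
For $j\in[\ell]$, put $n_j=\lfloor(T-j)/\ell\rfloor$ and
\[
\Delta_j=\max_{i\in[T]}\omega_i-\max_{0\le m\le n_j}\omega_{j+m\ell}\ge0.
\]
Set $f(k)=\E\omega_k^+/k$ for $1\le k<T$, and $f(k)=0$ for $k\ge T$.
The variable $\omega_{k+1}/(k+1)$ is the average of $k+1$ leave-one-out means, each distributed as $\omega_k/k$.
By convexity, $f$ is nonincreasing.

Sums of increments over disjoint blocks of length $\ell$ are exchangeable, so \eqref{eq:kac} applies to both maxima:
\[
\E\Delta_j=\E[\omega_1-\omega_j]+\sum_{k=1}^{T-1}f(k)-\ell\sum_{m=1}^{n_j}f(m\ell).
\]
Since $f$ is nonincreasing and $(n_j+1)\ell-1\ge T-\ell$, we have
$\ell\sum_{m=1}^{n_j}f(m\ell)\ge\sum_{\ell\le k\le T-\ell}f(k)$.
The indices $k<\ell$ and $T-\ell<k<T$ form two groups of size $\ell-1$, and each contributes at most $\sum_{k<\ell}f(k)$.
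Using $f(k)\le C\Lambda_k/k$ and $\ell-1\le L$, we obtain
\[
\E\Delta_j\le(\ell-1)|\xi|\eta+2\sum_{k<\ell}f(k)\le C\Lambda_L\le C.
\]
By Jensen's inequality,
\[
H_\infty\ge\log\sum_{j\in[\ell]}e^{-\Delta_j}\ge\log\ell-\frac1\ell\sum_{j\in[\ell]}\Delta_j.
\]
Put $b=\log(1+L)\le\log(2\ell)$.
Then $\E(b-H_\infty)^+\le C$.
Finally,
\[
|H_\alpha-b|=(H_\alpha-b)+2(b-H_\alpha)^+\le(H_{1/2}-b)+2(b-H_\infty)^+,
\]
and \eqref{eq:upper} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, item 2]
By \eqref{eq:reverse}, it suffices to treat $D$.
Put $S_j=\omega_{T-j}-\omega_T$ and $q_j=p_{T-j}$ for $0\le j<T$.
Then $(S_j)$ has exchangeable increments, $S_k\eqd-\omega_k$, and $D=\sum_jjq_j$.

\emph{Upper bound.}
Since $D\le T$, we may assume $\xi>0$.
Apply \eqref{eq:identity} to $S_j+hj$ and differentiate at $h=0$.
The derivatives are bounded, so they pass under the expectations.
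With $V=\sum_jq_jE_j$, we get
\[
\E\sum_jjq_j\frac{E_j}{V}=\sum_{k=1}^{T-1}\E\psi'(-\omega_k).
\]
The Cauchy--Schwarz inequality gives $\E_E[E_j/V]\ge1/\E_E[E_jV]=1/(1+q_j)\ge1/2$.
Hence $\E D\le2\sum_{k<T}\E\psi'(-\omega_k)$.
By Lemma~\ref{lem:moments},
\begin{align*}
\E\psi'(-\omega_k)
&\le Ce^{-k\xi\eta/8}+\Pbb\{|Q_k-k\xi|>k\xi/4\}+\Pbb\{|B_k|>k\xi/4\}\\
&\le Ce^{-k\xi\eta/8}+\frac C{\xi^2}+C\min\Big\{1,\Big(\frac T{k\xi^2}\Big)^2\Big\}.
\end{align*}
Summing over $1\le k<T$ gives $\E D\le C/(\xi\eta)+CT/\xi^2$.

\emph{Lower bound.}
We claim that, for a small enough $c_2\in(0,1/2]$,
\begin{equation}\label{eq:negative}
\Pbb\{\omega_k\le1\}\ge c_0/2\qquad(1\le k\le c_2R).
\end{equation}
For these $k$, Lemma~\ref{lem:moments} gives $\Pbb\{|Q_k-k\xi|>\frac{c_0}2\sqrt{kT}\}\le Cc_2/c_0^2\le c_0/2$.
Combining this with the last claim of that lemma, with probability at least $c_0/2$ we have
\[
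\omega_k\le k\xi\eta-\tfrac{c_0}2\eta\sqrt{kT}.
\]
The right side is negative if $\xi\le0$.
If $\xi>0$, then either $k\le2c_2/(\xi\eta)$, so that $k\xi\eta\le1$, or $k\le2c_2T/\xi^2$, so that $k\xi\le\sqrt{2c_2kT}\le\frac{c_0}2\sqrt{kT}$.
This proves \eqref{eq:negative}.

For an integer $1\le n\le c_2R$, Jensen's inequality gives
\[
D/n\ge\log\sum_je^{S_j}-\log\sum_je^{S_j-j/n}.
\]
Applying \eqref{eq:free} to both sums yields
\[
\frac{\E D}n\ge\sum_{k=1}^{T-1}\frac1k\,\E\big[\psi(-\omega_k)-\psi(-\omega_k-k/n)\big]-\gamma.
\]
Every bracket is nonnegative.
If $k\ge n$ and $\omega_k\le1$, it is at least $\psi(-1)-\psi(-2)>0$, because $\psi$ is increasing and convex.
Thus \eqref{eq:negative} gives $\E D/n\ge c\log(c_2R/n)-\gamma$.
Choose $c_3<c_2$ with $c\log(c_2/c_3)\ge1+\gamma$, and take $n=\lfloor c_3R\rfloor$.
We obtain $\E D\ge\lfloor c_3R\rfloor$, which is also true if this integer is zero.
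\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, item 3]
Let $a=\omega_T$.
The rotated increments $(y_{i+1},\dots,y_T,y_1,\dots,y_i)$ also sum to $a$.
Their $k$-th partial sum is $\omega_{i+k}-\omega_i$ for $k\le T-i$, and $a+\omega_{i+k-T}-\omega_i$ otherwise.
Since $1/p_i=\sum_{j\in[T]}e^{\omega_j-\omega_i}$, exchangeability gives
\[
\big(1/p_i,\ a\big)\eqd\Big(\sum_{k=0}^{T-i}e^{\omega_k}+e^{-a}\sum_{k=T-i+1}^{T-1}e^{\omega_k},\ a\Big).
\]
The first entry on the right is nonincreasing in $i$ when $a\ge0$ and nondecreasing when $a<0$.
Therefore $\E[p_i\one_{\{a\ge0\}}]$ is nondecreasing in $i$, and $\E[p_i\one_{\{a<0\}}]$ is nonincreasing.
These sequences sum to $\Pbb\{a\ge0\}$ and $\Pbb\{a<0\}$, so
\[
\E p_i\le\frac{\Pbb\{a\ge0\}}{T+1-i}+\frac{\Pbb\{a<0\}}{i}\le\frac1{\min\{i,T+1-i\}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
\emph{Item 1.}
Focus at $1$ means $\E D/T\to0$.
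By Theorem~\ref{thm:main}, this is equivalent to $R/T\to0$, which is the stated condition.
Use \eqref{eq:reverse} for focus at $0$.

\emph{Item 2.}
Let $0<\delta<\min\{\theta,1-\theta\}$.
By item~3 of Theorem~\ref{thm:main}, the expected weight of the window $|i/T-\theta|\le\delta$ is at most $(2\delta+1/T)/(\min\{\theta,1-\theta\}-\delta)$.
This is below $1/2$ for small $\delta$ and large $T$.

\emph{Item 3.}
By \eqref{eq:top} and item~1 of Theorem~\ref{thm:main}, localization is equivalent to $L/T\to0$, and hence to $\Lambda_T\to\infty$.

\emph{Item 4.}
Let $U=\max_{i\in[T]}\omega_i-\min_{i\in[T]}\omega_i$.
By \eqref{eq:kac}, $\E U=\sum_{k<T}\E|\omega_k|/k\le C\Lambda_T$.
Since $\sum_i|p_i-1/T|\le\min\{2,e^U-1\}$, the condition $\Lambda_T\to0$ implies uniformity.

Conversely, assume uniformity.
Let $k=\lfloor T/2\rfloor$, and choose $J$ uniformly from $[T-k]$, independently of the tokens.
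Then $Tp_J$ and $Tp_{J+k}$ tend to $1$ in probability.
Hence $\omega_k\eqd\log(p_{J+k}/p_J)$ tends to $0$ in probability.
If $\Lambda_T$ were bounded below along a subsequence, so would be $\Lambda_k\ge\Lambda_T/3$.
This contradicts \eqref{eq:small} for a small fixed $u$.

\emph{Item 5.}
We have $1-\max_ip_i\le1-\sum_ip_i^2\le2H_\infty$.
Subtract \eqref{eq:kac} from the upper bound in \eqref{eq:free}, and use \eqref{eq:psi} and \eqref{eq:laplace} with $\varepsilon=0$.
Since $\Lambda_k\ge\sqrt k\,\Lambda_1$,
\[
\mathcal J\le2\sum_{k<T}\frac{\E\psi(-|\omega_k|)}k\le C\Lambda_1^{-2/5}\sum_{k<T}\kappa_kk^{-6/5}\le C\Lambda_1^{-2/5}.
\]
This proves sufficiency.

For necessity, \eqref{eq:small} with $\varepsilon=0$ shows that $\omega_1,\dots,\omega_T$ are almost surely distinct.
Let $\tau$ be their maximizer.
For $2\le t\le T$, define
\[
G_t=\Big\{\omega_{t-1}=\max_{1\le j<t}\omega_j,\quad\omega_t=\max_{t\le j\le T}\omega_j\Big\}.
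\]
Equivalently, the walk with increments $y_2,\dots,y_T$, with $y_t$ deleted, is maximal after $t-2$ steps.
Moving $y_t$ to the last position preserves the joint law of the increments.
The walk with increments $y_2,\dots,y_{T-1}$ is maximal at some step, so
\[
\sum_{t=2}^T\Pbb\big(G_t\cap\{|y_t|\le u\}\big)\ge\Pbb\{|y_T|\le u\}.
\]
By Lemma~\ref{lem:moments}, the right side is at least $1/2$ for $u=C\Lambda_1$.
On $G_t$ we have $\tau\in\{t-1,t\}$, so at most two of these events occur at once.
With probability at least $1/4$, a neighbor of $\tau$ therefore has score at least $\omega_\tau-u$.
In that case $1-p_\tau\ge1/(1+e^u)$.
Hence $\mathcal J\ge\frac14(1+e^{C\Lambda_1})^{-1}$, and $\mathcal J\to0$ forces $\Lambda_1\to\infty$.
\end{proof}

\end{document}
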